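\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Nearly Minimax Learning of Categorical Mixed Membership Models\\
in Polynomial Time for a Fixed Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that learns a Dirichlet mixed membership model on $p$
categorical variables from $n\ge p$ samples with total variation error
$O(n^{\eta}\sqrt{p/n})$. It runs in polynomial time when the number of hidden
components $k$, the number of categories per variable, and $\eta>0$ are fixed.
The rate is minimax optimal up to the factor $n^\eta$. No anchor variables,
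separation, rank conditions, or bounds on the unknown Dirichlet parameters are
needed, and the output is a model of the same form. The same result holds for
mixtures of $k$ product distributions. When the membership distribution is
arbitrary and unknown, we compute a polynomial-size list of parameter matrices,
one of which is correct to within $O(n^\eta(p/n)^{1/4})$ in root-mean-square
total variation conditional on the memberships. This rate is also optimal up
to $n^\eta$ once $p$ exceeds a constant multiple of $\log n$.
\end{abstract}

\section{Introduction}

A mixed membership model describes each individual as a blend of $k$ hidden
profiles. Such models are standard for survey responses, genotypes, and text
\cite{Woodbury,Pritchard,Blei}. Their likelihood is not concave, and algorithms
with guarantees are mostly based on moments \cite{AGHKT,Zhao}. Tan and
Mukherjee \cite{TM} studied the regime in which the number of variables $p$ is
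much larger than $k$. They partition the variables, factorize a small moment
tensor for each part under nonnegativity constraints, and match the results
through common anchor variables. Their analysis presupposes anchors with an
identifiable tensor, and it does not say how many samples are needed.

The model has $O(pk)$ parameters, so one hopes for error about $\sqrt{p/n}$
from $n$ samples when $k$ is fixed. Moment methods meet two obstacles on the
way to this rate. First, the noise level of a variable depends on the hidden
membership. A category can be common for some individuals and nearly impossible
for others, so no single normalization of the moments suits the whole
population. Second, the profiles can be nearly dependent. A direction in which
they have variance below $\sqrt{p/n}$ is lost in the sampling noise of the
second moments. As a result the profiles can only be located to within
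$(p/n)^{1/4}$, and a worst-case bound on the parameter error cannot give the
desired rate.

In this paper we overcome both obstacles. Throughout, $k$, the maximum number
of categories $d$, and an arbitrary $\eta>0$ are fixed. Our main result,
Theorem~\ref{thm:main}, is a polynomial-time estimator with total variation
error $O(n^\eta\sqrt{p/n})$ for \emph{every} Dirichlet mixed membership model
and \emph{every} mixture of $k$ product distributions. Equivalently,
$O((p/\epsilon^2)^{1+\eta})$ samples suffice for error $\epsilon$, whereas
$\Omega(p/\epsilon^2)$ are necessary even with unlimited computation.
Theorem~\ref{thm:list} recovers the profiles, up to a list, under an arbitrary
membership distribution. Theorem~\ref{thm:lower} gives the lower bounds. The
degree of the polynomial running time depends on $k,d,\eta$ and is large; we do
not propose the algorithm for practical use.

There are two main ideas, and both partition the variables. In the first, one
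part of the variables screens the samples while the moments of another part are
estimated. A bounded number of rounds finds the correct normalization for each
region of the membership simplex. In the second, we linearize around the
resulting estimate, which leaves a remainder of order $\sqrt{p/n}$. We prove
that deleting a small random fraction of the variables loses only a constant
factor of the information about the membership that enters the linear term. The
deleted variables can then be regressed on the others, and this confines the
linear term to a known space of small dimension.

The closest earlier results concern mixtures of product distributions.
Feldman, O'Donnell, and Servedio \cite{FOS} learn them without assumptions in
time $(p/\epsilon)^{O(k^3)}$. Chen and Moitra \cite{CM} reduce the exponent to
$O(k^2)$ for binary variables, and show that it must grow with $k$ for
statistical query algorithms. These analyses do not give a sample size close to
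linear in $p$. Other guarantees assume separation, incoherence, or pure
individuals \cite{CR,JO,CG}. Recent work treats the exchangeable admixture model
\cite{Do} and optimal estimation of multiview probability tensors \cite{Tang}.
For spherical Gaussian mixtures, where the first obstacle is absent, Suresh et
al.\ \cite{SOAJ} use about $p/\epsilon^4$ samples. For bounded Gaussian centers,
Doss et al.\ \cite{DWYZ} identify the rates $(p/n)^{1/4}$ and $\sqrt{p/n}$, and
attain the latter efficiently for $k=2$, in Hellinger distance. We know of no
earlier polynomial-time estimator with a nearly minimax rate for general fixed
$k$ in either of our two models.

Several ingredients are borrowed. Spectral projection followed by enumeration
and a tournament is the scheme of \cite{SOAJ}. Cross moments of random halves
appear in \cite{CR}, and iterative filtering of samples in \cite{DKKLMS}. The
second stage is in the spirit of Le Cam's one-step estimator \cite{vdV}. It
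uses barycentric spanners \cite{AK}, a variant of the iteration for Lewis
weights \cite{CP}, and extrapolation in a noise parameter, which is familiar
from population recovery \cite{MS}.

\section{Preliminaries}

\paragraph{Notations}
The index $j$ runs over the $p$ variables, and $i$ runs over all their
categories, of which there are at most $dp$. An observation is the vector $x$ of
category indicators. A subscript $W$ restricts a vector, or the rows of a matrix,
to the categories of the variables in $W$; we pad with zeros when needed. Vector
inequalities are entrywise, and $\preceq$ is the semidefinite order. We write
$|\cdot|$ for the Euclidean norm, $\nu(Z)=\sum_{i\in Z}\nu_i$, and
$\|v\|_\nu^2=\sum_i v_i^2/\nu_i$ for a positive vector $\nu$. The shorthand
\[
u\le v+[m]\qquad\text{means}\qquad \textstyle\sum_i (u_i-v_i)_+=O(m).
\]
For a signed measure $H$, $H(g)$ is the integral of $g$ and
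$\|H\|_1=\sum_x|H(x)|$. Thus $\TV(P,Q)=\|P-Q\|_1/2$.

\paragraph{Product distribution basics}
A \emph{mean vector} $\mu$ is nonnegative and sums to one on each variable. It
defines the product distribution $P_\mu(x)=\prod_i\mu_i^{x_i}$. We use the same
formula for complex $\mu$. Put
\[
h^2(\mu,\mu')=\sum_i\Big(\sqrt{\mu_i}-\sqrt{\mu_i'}\Big)^2,\qquad
N_\mu(v)=\min_{b\ge0,\ \sum_i b_i\le1}\|v\|_{\mu+b}.
\]
The function $N_\mu$ is a norm, because $v^2/(\mu+b)$ is jointly convex in
$(v,b)$. Directly from the definitions, for $M\ge1$,
\begin{equation}\label{eq:basic}
\mu'\le2\mu+[h^2(\mu,\mu')],\qquad\qquad
\nu\le M\mu+[M]\ \Longrightarrow\ N_\mu(v)=O(\sqrt M)\,\|v\|_\nu .
\end{equation}
Let $H_{-j}$ be the marginal of $H$ with variable $j$ removed. For any real
vector $v$ define
\[
(D_vH)(x)=\sum_j\langle v_j,x_j\rangle H_{-j}(x_{-j})-\Big(\sum_iv_i\Big)H(x),
\]
where $v_j,x_j$ are the blocks of variable $j$. This is bilinear in $(v,H)$,
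and $\|D_vH\|_1\le2\sum_i|v_i|\,\|H\|_1$. For a positive mean vector,
$D_vP_\mu=P_\mu\sum_iv_i(x_i/\mu_i-1)$.

\begin{lemma}\label{lem:product}
Let $\mu$ be a positive mean vector and $N=N_\mu(v)$.
\begin{enumerate}
\item[(a)] $\|D_vP_\mu\|_1\le5N$.
\item[(b)] Suppose that $v$ sums to zero on each variable. Then
$\|P_{\mu+zv}\|_1\le\exp(3|z|N+|z|^2N^2)$ for complex $z$. If $N\le1$, then
$\|P_{\mu+v}-P_\mu-D_vP_\mu\|_1=O(N^2)$.
\item[(c)] If $\mu+v$ is a mean vector and $h=h(\mu,\mu+v)$, then
$\TV(P_\mu,P_{\mu+v})=O(N)$, $h^2\le2N^2+2N$, and $N^2\le8h^2+2h^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the minimizing $b$ and let $I=\{i:\mu_i\ge b_i\}$. Then
$\sum_{I}v_i^2/\mu_i\le2N^2$, and $\sum_{I^c}|v_i|\le\sqrt2N$ by
Cauchy--Schwarz. Split the sum of $v_i(x_i/\mu_i-1)$ over variable $j$ as
$s_j'+s_j''$, according to whether $i\in I$. Under $P_\mu$ these terms have mean
zero and are independent across $j$. Also $\sum_j\E s_j'^2\le2N^2$ and
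$\sum_j\E|s_j''|\le3N$. This proves (a).

In (b), $P_{\mu+zv}/P_\mu=\prod_j(1+zs_j'+zs_j'')$. Expanding in the $s_j''$ gives
\[
\|P_{\mu+zv}\|_1\le\sum_{J\subseteq[p]}\prod_{j\in J}\E|zs_j''|
\prod_{j\notin J}\big(1+|z|^2\E s_j'^2\big)^{1/2}\le e^{3|z|N+|z|^2N^2}.
\]
Cauchy's estimate on $|z|=2/N$ bounds the coefficient of $z^r$ by $O((N/2)^r)$.
Summing over $r\ge2$ finishes (b).

The first claim of (c) follows from (a) and (b). For the second, let $q_i$ be
the terms of $h^2$ and use $q_i\le\min(v_i^2/\mu_i,|v_i|)$. For the third, use
$v_i^2\le q_i(8\mu_i+2q_i)$ and take $b=q/h^2$.
\end{proof}

\paragraph{Standard results}
Besides Chernoff bounds and the ellipsoid method \cite{GLS}, we use three facts.
\begin{itemize}
\item \emph{Matrix Bernstein} \cite{Tropp}. Let $z$ be a random vector of
dimension $n^{O(1)}$ with $|z|^2\le T$ and $\E zz^\top\preceq I$. With
probability at least $1-1/n$, the average of $\Omega(n)$ independent copies of
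$zz^\top$ is within $O(\sqrt{T\log n/n}+T\log n/n)$ of its mean in spectral norm.
\item \emph{Markov's polynomial inequality} \cite{BE}. A polynomial $q$ of degree
$K$ satisfies $\max_{[0,1]}\|q'\|\le2K^2\max_{[0,1]}\|q\|$. By duality its
values may lie in any real normed space.
\item \emph{Scheff\'e tournament} \cite{DL}. Given $\Omega(n)$ samples from $P$
and $n^{O(1)}$ distributions that can be sampled and evaluated in polynomial
time, one can select in polynomial time, with probability $1-o(1)$, one whose
total variation distance from $P$ is $O(\mathrm{opt}+\sqrt{\log n/n})$. Here
$\mathrm{opt}$ is the smallest distance among the candidates.
\end{itemize}

\section{Learning through Method of Moments}

\subsection{Mixed membership models}
A \emph{parameter matrix} $\Theta$ has $k$ columns, the profiles, each of which
is a mean vector. An individual draws a membership vector $t$ from a
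distribution $G$ on the probability simplex in $\R^k$, and then draws $x$ from
$P_{\Theta t}$. Only $x$ is observed. Its distribution is
\[
P_{\Theta,G}=\int P_{\Theta t}\,dG(t).
\]
For Dirichlet $G$ this is the categorical model of \cite{Zhao,TM}. For $G$
supported on the vertices it is a mixture of $k$ product distributions.

Call a family $\mathcal G$ of membership distributions \emph{enumerable} if,
given $M$, one can list in time $M^{O(1)}$ a $1/M$-net of $\mathcal G$ in
Wasserstein-1 distance, together with an explicit finitely supported
distribution within $1/M$ of each listed member. The distributions on the
vertices clearly form such a family. So do the Dirichlet distributions with
unrestricted $\alpha\in(0,\infty)^k$; see Appendix~\ref{app:dir}.

\subsection{Computational conventions}\label{sec:conv}
Assume $n\ge p$, take $\eta$ small, and set
\[
\Lambda=n^\eta,\qquad \delta=\sqrt{p/n}.
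\]
Constants in $O(\cdot)$ may depend on $k,d,\eta$ and $\mathcal G$. We write
$a\lesssim b$ for $a=O(\Lambda^{c}b)$ with an \emph{absolute} constant $c$.
Since $\eta$ is arbitrary, it is enough to prove error bounds of the form
$\lesssim\delta$. We may therefore assume that $n$ is large and
$\delta\le\Lambda^{-c_0}$ for a large absolute constant $c_0$. A quantity is
\emph{negligible} if it is $n^{-\omega(1)}$ uniformly over the models. An event
is \emph{overwhelmingly likely} if its complement has negligible probability.

Rounding $\Theta$ so that its entries are positive multiples of $n^{-4}$ changes
the distribution of the whole sample by $O(n^{-2})$. We assume that $\Theta$
lies on this grid, and write $\mu(t)=\Theta t$.

The algorithm may \emph{guess} $O(1)$ items, each from a set of size
$n^{O(1)}$. In particular it may guess a polynomially bounded real number to
inverse-polynomial accuracy. All guesses are tried, with a polynomial time limit
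on each branch. We analyze one branch, in which the guesses are functions of the
true model and of the past. Each of the $O(1)$ steps that use data takes a fresh
batch of $\Omega(n)$ samples. Running time counts real arithmetic operations,
including those of standard matrix decompositions.

\subsection{Moment-based subspace estimator}
Let $W$ be a set of variables. A \emph{filter for $W$} is a $\{0,1\}$-valued
function $f$ of the variables outside $W$. Conditioning on $f=1$ changes the
distribution of $t$, but not the distribution of $x_W$ given $t$.

\begin{lemma}\label{lem:pca}
Let $f$ be a filter for $W$, and let $1/p\le\nu\le1$ be a known vector on $W$.
Suppose that $\E[fx_W]\le\nu$ and that the event
$\{f=1,\ \|x_W\|_\nu^2>10\Lambda^4p\}$ has negligible probability. With
probability $1-o(1)$, the algorithm finds a subspace $V$ of dimension $O(1)$
such that
\[
\E\big[f\,\|Rt\|_\nu^2\big]\le\Lambda^3\delta,\qquad R=(I-\Pi)\Theta_W,
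\]
where $\Pi$ is the projection onto $V$ that is orthogonal for $\|\cdot\|_\nu$.
\end{lemma}
\begin{proof}
Work in the coordinates $y=\diag(\nu)^{-1/2}x_W$, and put
\[
U=\diag(\nu)^{-1/2}\Theta_W(\E[ftt^\top])^{1/2}.
\]
The quantity to be bounded is $\|(I-\Pi)U\|_F^2$. The matrix
$\Sigma=\E[fyy^\top]$ equals $UU^\top$ outside the diagonal blocks of the
variables, and $\Sigma\preceq UU^\top+I$. Apply matrix Bernstein to
$f(\Sigma+I)^{-1/2}y$. Since $|y|^2\le p^2$ always, truncation at
$10\Lambda^4p$ has negligible effect. The empirical matrix $\widehat\Sigma$ thus
satisfies, for all $a,b$,
\begin{equation}\label{eq:rel}
|a^\top(\widehat\Sigma-\Sigma)b|\le
\epsilon\sqrt{|U^\top a|^2+2|a|^2}\sqrt{|U^\top b|^2+2|b|^2},\qquad
\epsilon=O(\Lambda^2\delta\sqrt{\log n})\le\tfrac12 .
\end{equation}

Let $M_j=(U^\top U)^{-1/2}U_j^\top U_j(U^\top U)^{-1/2}$, using pseudoinverses.
At most $8k^2$ variables have $\tr M_j>1/(8k)$. Guess them, and split the other
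variables at random into two sets. For the corresponding signs,
$\E\|\sum\pm M_j\|_F^2\le1/8$. With probability at least $1/2$, each of the two
sets $B$ therefore has $\sum_{j\in B}M_j\preceq\frac34I$. This gives
\begin{equation}\label{eq:bal}
U_B^\top U_B\preceq3\,U_A^\top U_A,\qquad A=W\setminus B .
\end{equation}
Draw $n$ splits and guess one with this property. Let $V$ be spanned by the
coordinate axes of the guessed variables and, for both sets $B$, the top $2k$
left singular vectors of the block $\widehat\Sigma_{BA}$.

Projecting $\widehat\Sigma_{BA}$ away from the column spaces of $U_B$ and $U_A$
changes it by a matrix of rank at most $2k$. By \eqref{eq:rel}, the result has
norm at most $2\epsilon$. Hence $|\widehat\Sigma_{BA}^\top a|\le2\epsilon$ for
each unit vector $a$ on $B$ orthogonal to $V$. Put $z=U_B^\top a$. By
\eqref{eq:bal}, $z=U_A^\top b$ for some $|b|\le\sqrt3$. Then
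\[
|z|^2=a^\top\Sigma_{BA}b\le2\sqrt3\,\epsilon+\epsilon(|z|^2+4),
\]
so $|z|^2\le15\epsilon$. It follows that
$\|(I-\Pi)U\|_F^2\le30k\epsilon\le\Lambda^3\delta$.
\end{proof}

\section{A Polynomial-Time Algorithm}
We first estimate the profiles, using no knowledge of $G$
(\S\ref{sec:filter}--\S\ref{sec:match}). We then linearize around this estimate
and correct it (\S\ref{sec:lin}--\S\ref{sec:fit}).

\subsection{Partitioned filtering}\label{sec:filter}
Put two membership vectors in the same \emph{cell} if the integers
$\lfloor\log_\Lambda(t_l+1/p)\rfloor$ agree for all $l\le k$. There are $O(1)$
cells, and within a cell
\begin{equation}\label{eq:cell}
\mu(t)\le\Lambda\mu(t')+[\Lambda].
\end{equation}
A cell $c$ is \emph{heavy} if $G(c)\ge2\Lambda^3\delta$. We guess which cells are
heavy. Let $\mathcal M_c$ be the set of mean vectors $\mu'$ such that
$h^2(\mu',\mu(t))\le2\Lambda$ for some $t\in c$.

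Lemma~\ref{lem:pca} is useful for cell $c$ when $\nu$ is not much larger than
$\mu(t)$ on $c$. We start from $\nu=\one$ and shrink it, spending some variables
on a filter in each round.

\begin{lemma}\label{lem:filter}
With probability $1-o(1)$, the algorithm partitions the variables into $O(1)$
sets, called leaves, by repeated uniformly random splits. For each leaf $W$ and
heavy cell $c$, it finds $f,\nu$ satisfying the hypotheses of
Lemma~\ref{lem:pca} such that
\begin{enumerate}
\item[(a)] $f=1$ is overwhelmingly likely under $P_{\mu'}$, for every
$\mu'\in\mathcal M_c$;
\item[(b)] $\nu\le2\Lambda^3\mu_W(t)+[\Lambda^4]$, for every $t\in c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a binary tree of depth $\lceil1/\eta\rceil$, common to all cells. At a
node $W$ of depth $\ell$, each heavy cell has a filter $f$, a vector $\nu$, and a
set $Z$ of categories of $W$. We maintain the hypotheses of Lemma~\ref{lem:pca},
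property (a), and the following:
\begin{enumerate}
\item[(i)] $\mu'_W\le3\nu+[\Lambda^3]$ for all $\mu'\in\mathcal M_c$;
\item[(ii)] the inequality in (b) holds outside $Z$;
\item[(iii)] $\nu(Z)=O(p\Lambda^{-\ell}+\Lambda^4)$.
\end{enumerate}
At the root take $f=1$ and $\nu=\one$, and let $Z$ contain all categories. At a
leaf, (ii) and (iii) give (b). The implied constants grow with $\ell$, but the
powers of $\Lambda$ do not.

\emph{Finding the entries to shrink.} Apply Lemma~\ref{lem:pca} at $W$. Since
$c$ is heavy and (a) holds, some $t^*\in c$ has $\|Rt^*\|_\nu\le1$. Guess
$u\in V$ such that $r=u-\mu_W(t^*)$ has $\|r\|_\nu\le2$. Let
$Z'=\{i\in Z:u_i\le\nu_i/\Lambda^2\}$. From
$|r_i|\le\nu_i/(2\Lambda^2)+\Lambda^2r_i^2/(2\nu_i)$ we get
\[
\mu(t^*)\le\frac{3\nu}{2\Lambda^2}+[\Lambda^2]\ \text{ on }Z',\qquad
\nu\le2\Lambda^2\mu(t^*)+[\Lambda^4]\ \text{ on }Z\setminus Z'.
\]
By \eqref{eq:cell}, the second inequality extends (ii) to all categories outside
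$Z'$. By \eqref{eq:basic} and \eqref{eq:cell}, every $\mu'\in\mathcal M_c$
satisfies $\mu'\le2\Lambda\mu(t^*)+[\Lambda]$. The first inequality therefore gives
\begin{equation}\label{eq:shrink}
\mu'\le3\nu/\Lambda+[\Lambda^3]\quad\text{on }Z'.
\end{equation}
Let $\nu^\circ=\max(\nu/\Lambda,1/p)$ on $Z'$, and $\nu^\circ=\nu$ elsewhere.
Then (i) holds for $\nu^\circ$.

\emph{The new filter.} Define two statistics and their thresholds by
\[
S^1=\sum_{i\in Z'}x_i,\quad T_1=\frac{6\nu(Z')}{\Lambda}+\Lambda^4,\qquad
S^2=\frac{\|x_W\|_{\nu^\circ}^2}{p},\quad T_2=\Lambda^4 .
\]
Each variable contributes a number in $[0,1]$ to each statistic. Under every
$\mu'\in\mathcal M_c$ their means are at most $T_1/2$ and $T_2/2$, by
\eqref{eq:shrink} and (i). Split $W$ at random into $A$ and $B$, and write
$S_A^q,S_B^q$ for the partial sums, $q=1,2$. By Chernoff bounds, it is
overwhelmingly likely that
\begin{equation}\label{eq:transfer}
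\E[S_B^q\mid t]\le2\,\E[S_A^q\mid t]+\Lambda
\end{equation}
at all $k$ vertices $t$, and likewise with $A,B$ exchanged. By linearity this
then holds for all $t$. We describe the child $B$; the child $A$ is symmetric.
Its filter is
\[
f'=f\cdot\one\{S_A^1\le T_1,\ S_A^2\le T_2\},
\]
which satisfies (a) by Chernoff bounds. If $\E[S_A^q\mid t]>2T_q$ for some $q$,
then $f'=1$ has negligible probability given $t$. For all other $t$,
\eqref{eq:transfer} gives $\E[S_B^q\mid t]\le5T_q$ for both $q$. Consequently
$\E[f'S_B^1]\le6T_1$, and $\{f'=1,\ S_B^2>10T_2\}$ has negligible probability.

\emph{The new normalization.} Let $m=\E[f'x_B]$, with empirical mean
$\widehat m$. As $n/p\ge\Lambda$, it is overwhelmingly likely that
$m\le2\widehat m+1/p$ and $\widehat m\le2m+1/p$. On $B$ put
\[
\nu'=\min(\nu,\ \nu^\circ+2\widehat m+1/p).
\]
Then $\nu'\ge\nu^\circ$ and $\nu'\ge m$, which gives (i) and the hypotheses of
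Lemma~\ref{lem:pca}. The child's set $Z$ is the part of $Z'$ in $B$. Outside it
$\nu'=\nu$, so (ii) holds. Its $\nu'$-mass is $O(T_1)$, so (iii) holds at depth
$\ell+1$.
\end{proof}

\subsection{Matching the cells}\label{sec:match}
Apply Lemma~\ref{lem:pca} at each leaf, for each heavy cell. Let $\nu_c$ be the
concatenation over the leaves of the vectors $\nu$ of cell $c$. By
\eqref{eq:basic} and Lemma~\ref{lem:filter}(b),
\begin{equation}\label{eq:norms}
N_{\mu(t)}(v)=O(\Lambda^2)\,\|v\|_{\nu_c}\qquad(t\in c).
\end{equation}
Each cell has its own subspaces. We now merge them into one valid parameter
matrix.

\begin{lemma}\label{lem:match}
With probability $1-o(1)$, the algorithm finds a parameter matrix
$\widehat\Theta$ with entries at least $n^{-4}$ such that
$\Delta=\Theta-\widehat\Theta$ satisfies
\[
\sum_{c\ \mathrm{heavy}}\int_c\|\Delta t\|_{\nu_c}^2\,dG(t)\lesssim\delta .
\]
\end{lemma}
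\begin{proof}
Guess the coordinates of each $\Pi\Theta_W$ in an orthonormal basis of $V$, and
stack these matrices over the leaves to form $\Theta^c$. Lemmas~\ref{lem:pca}
and~\ref{lem:filter}(a) show that
\[
J(X)=\sum_{c\ \mathrm{heavy}}\int_c\|(X-\Theta^c)t\|_{\nu_c}^2\,dG(t)
\]
satisfies $J(\Theta)\lesssim\delta$. Guessing the matrices $\int_ctt^\top dG$
determines $J$ to within $1/n$ on all parameter matrices. The function $J$ is a
sum over the variables, so it can be minimized over the grid of
\S\ref{sec:conv} one variable at a time. The minimizer has
$J(\widehat\Theta)\lesssim\delta$. The triangle inequality completes the proof.
\end{proof}

\subsection{Linearization and localization}\label{sec:lin}
From here on $G$ belongs to an enumerable family. Moving $G$ by $O(n^{-4})$ in
Wasserstein distance changes the distribution of the sample by $O(n^{-2})$. We
may thus assume from the outset that $G$ has $n^{O(1)}$ support points and has
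been guessed. Membership vectors now range over this support. Write
$P=P_{\Theta,G}$, $\widehat\mu(t)=\widehat\Theta t$, $P_t=P_{\mu(t)}$, and
$Q_t=P_{\widehat\mu(t)}$.

Guess the Gram matrix of $\Delta$ in each norm $\|\cdot\|_{\nu_c}$. This
provides a known function $e$ with
\[
1/n\le e(t)-\Lambda^3\|\Delta t\|_{\nu_c}\le2/n
\]
on each heavy cell $c$. Put $e=\infty$ on the other cells. Call $t$ \emph{good}
if $e(t)\le1$, and let $G_0$ be the restriction of $G$ to the good points,
without renormalization. By Lemma~\ref{lem:match},
\begin{equation}\label{eq:e}
G(e>1)+\int e^2\,dG_0\lesssim\delta .
\end{equation}
For good $t$, \eqref{eq:norms} and Lemma~\ref{lem:product}(c) give
$h(\mu(t),\widehat\mu(t))\le1$. So $\mu(t)\le2\widehat\mu(t)+[1]$, and
\eqref{eq:norms} also holds with $\widehat\mu(t)$ in place of $\mu(t)$. In
particular,
\begin{equation}\label{eq:good}
N_{\widehat\mu(t)}(\Delta t)\le e(t)/2,\qquad\TV(P_t,Q_t)=O(e(t)).
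\end{equation}

Define
\[
Q=\int Q_t\,dG_0(t),\qquad F[X]=\int D_{Xt}Q_t\,dG_0(t).
\]
Call a matrix $X$ \emph{feasible} if $\widehat\Theta+X$ is a parameter matrix and
$N_{\widehat\mu(t)}(Xt)\le e(t)$ for all good $t$. The feasible matrices form a
known convex set containing $\Delta$. By Lemma~\ref{lem:product}(b) and
\eqref{eq:e},
\begin{equation}\label{eq:taylor}
\big\|P_{\widehat\Theta+X,G}-Q-F[X]\big\|_1\lesssim\delta
\qquad\text{for every feasible }X .
\end{equation}
It remains to estimate $F[\Delta]$ to within $\lesssim\delta$.

The measure $Q$ is explicit. Integrals against $Q$ of efficiently computable,
polynomially bounded functions can be found by simulation to any
inverse-polynomial accuracy, with negligible failure probability. This uses no
data.

Fix a leaf $W$. Let $\widehat s(x)$ be a good point $s$ that maximizes the
$Q_s$-likelihood of the variables outside $W$, with a fixed rule for ties. Say
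that $s$ and $t$ are \emph{near} if $h^2(\mu(s),\mu(t))\le\Lambda$.

\begin{lemma}\label{lem:local}
Except with negligible probability over the split at the root, the following
holds for every good $t$. Under both $P_t$ and $Q_t$, it is overwhelmingly
likely that $\widehat s$ is near $t$ and that the filter for $W$ belonging to
the cell of $\widehat s$ equals one.
\end{lemma}
\begin{proof}
Each variable contributes at most $2$ to $h^2$. By Chernoff and union bounds,
for every pair $s,t$ that is not near, each half of the root split carries at
least a quarter of $h^2(\mu(s),\mu(t))$. One of these halves is disjoint from
$W$. If $s,t$ are good, the variables outside $W$ therefore contribute at least
$(\sqrt\Lambda/2-2)^2\ge\Lambda/5$ to $h^2(\widehat\mu(s),\widehat\mu(t))$. The
affinity $\sum_x\sqrt{P_\mu(x)P_{\mu'}(x)}$ is at most $e^{-h^2(\mu,\mu')/2}$,
so $Q_t(\widehat s=s)\le e^{-\Lambda/10}$.

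To pass to $P_t$, let $\lambda=1/\log n$. For $0\le u\le n^4$,
\[
u^{1+\lambda}-1-(1+\lambda)(u-1)=O\big((\sqrt u-1)^2\big).
\]
Indeed, the left side is nonnegative, at most $(u-1)^2$ for $u\le4$, and $O(u)$
for $4\le u\le n^4$. Apply this to $u=\mu_i(t)/\widehat\mu_i(t)$ and use
$h(\mu(t),\widehat\mu(t))\le1$. We obtain $\E_{Q_t}(P_t/Q_t)^{1+\lambda}=O(1)$.
H\"older's inequality gives
$P_t(\widehat s=s)=O(Q_t(\widehat s=s)^{\lambda/(1+\lambda)})$, which is
negligible. Now sum over $s$.

Finally, if a cell $c$ contains a good point near $t$, then both $\mu(t)$ and
$\widehat\mu(t)$ lie in $\mathcal M_c$. The claim about the filter follows from
Lemma~\ref{lem:filter}(a).
\end{proof}

\subsection{Leaving variables out}
Fix a leaf $W$ and a heavy cell $c$, with their $f,\nu,V,\Pi,R$. The
\emph{region} of $c$ is $\omega=\{x:\widehat s(x)\in c,\ f(x)=1\}$. It depends
only on the variables outside $W$. For $a\in\R^k$ and $B\subseteq W$ let
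\[
H_a=\one_\omega\int\langle a,t\rangle Q_t\,dG_0(t),\qquad
\varphi_B(a)=\|(H_a)_{-B}\|_1+\zeta|a|,\qquad\zeta=n^{-10},
\]
where $(H_a)_{-B}$ is the marginal with $B$ removed. Each $\varphi_B$ is a norm,
and $\varphi_B\le\varphi:=\varphi_\emptyset$. It measures how strongly
$\langle a,t\rangle$ can be correlated with a bounded function of the variables
outside $B$.

The next lemma is the key step. Part (a) says that an error in the profiles
matters only to the extent that the corresponding function of $t$ can be
predicted. Part (b) says that few of the variables are essential to the
prediction.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] $\|D_vH_a\|_1\lesssim\|v\|_\nu\,\varphi(a)$ for all $a$ and all $v$
supported on $W$.
\item[(b)] Let $B$ contain each variable of $W$ independently with probability
$\gamma=\Lambda^{-7}$. With probability $1-o(1)$, $\varphi\le2\varphi_B$ on all
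of $\R^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le\rho\le1$, let $T_\rho$ be the Markov kernel that independently redraws
each variable of $W$, with probability $1-\rho$, from its marginal under
$Q_{\widehat s(x)}$. Given the variables outside $W$, and writing $s=\widehat s$,
it sends the distribution of $x_W$ under $Q_t$ to
\[
P_{\widehat\mu_W(s)+\rho(\widehat\mu_W(t)-\widehat\mu_W(s))}.
\]
By Lemma~\ref{lem:local}, pairs $s,t$ that are not near contribute a negligible
multiple of $|a|$ to $T_\rho H_a$. For near pairs, Lemma~\ref{lem:product}(c)
gives $N_{\widehat\mu(s)}(\widehat\mu_W(t)-\widehat\mu_W(s))=O(\Lambda)$. By
Lemma~\ref{lem:product}(b), the displayed polynomial in $\rho$ has norm
$e^{O(\Lambda^2)}$ on the circle $|\rho|=2$. Its coefficient of degree $r$ is
therefore at most $2^{-r}e^{O(\Lambda^2)}$ in norm. Hence, uniformly on $[0,1]$,
$T_\rho H_a$ is within a negligible multiple of $|a|$ of a measure-valued
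polynomial $q(\rho)$ of degree $K=\lceil\Lambda^3\rceil$.

We have $K^2\gamma=o(1)$. By Markov's polynomial inequality, every polynomial
$\tilde q$ of degree at most $K$ satisfies
\begin{equation}\label{eq:markov}
\|\tilde q(\rho)-\tilde q(1-\gamma)\|_1\le o(1)\max_{[0,1]}\|\tilde q\|_1
\qquad(1-\gamma\le\rho\le1).
\end{equation}

For (a), let $\rho\le1-\gamma$ and $x\in\omega$. On $W$, the kernel $T_\rho$
sends the point mass at $x$ to a product distribution whose mean vector is at
least $\gamma\widehat\mu_W(s)$. Here $s$ is a good point of $c$. By
Lemma~\ref{lem:product}(a) and \eqref{eq:norms} for $\widehat\mu(s)$, the image
of this distribution under $D_v$ has norm at most
$5\gamma^{-1/2}N_{\widehat\mu(s)}(v)\lesssim\|v\|_\nu$. Writing $H_a$ as a
combination of point masses gives
\[
\|D_vT_\rho H_a\|_1\lesssim\|v\|_\nu\|H_a\|_1\qquad(0\le\rho\le1-\gamma).
\]
Now \eqref{eq:markov} with $\tilde q=D_vq$ extends the bound to $\rho=1$. The
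negligible terms are absorbed by $\zeta|a|\,\|v\|_\nu$, because $D_v$ has norm at
most $2\sqrt{dp}\,\|v\|_\nu$.

For (b), the set redrawn by $T_{1-\gamma}$ is distributed as $B$. Thus
$\|T_{1-\gamma}H_a\|_1\le\E_B\|(H_a)_{-B}\|_1$. Every $T_\rho$ is a contraction,
so \eqref{eq:markov} with $\tilde q=q$ gives
$\E_B[\varphi(a)-\varphi_B(a)]\le o(1)\varphi(a)$. The difference is
nonnegative. The unit sphere of $\varphi$ has a $0.1$-net, in the norm $\varphi$,
of size $O(1)$. With probability $1-o(1)$, $\varphi_B\ge0.9$ on this net. Since
$\varphi_B\le\varphi$, we then have $\varphi_B\ge0.8$ on the whole sphere.
\end{proof}

\subsection{Estimating the linear term}

\begin{lemma}\label{lem:space}
With probability $1-o(1)$, the algorithm finds signed measures $L_1,\dots,L_m$,
with $m\lesssim1$, whose densities with respect to $Q$ are efficiently computable
and polynomially bounded, and such that
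\[
\Big\|F[\Delta]-\sum_l\beta^*_lL_l\Big\|_1\lesssim\delta
\qquad\text{for some }|\beta^*|\le n^{O(1)}.
\]
\end{lemma}
\begin{proof}
We have $F[\Delta]=\sum_WF[\Delta_W]$. For each leaf the regions are disjoint. By
Lemma~\ref{lem:local}, they cover all but a negligible part of $Q$. The density
of $F[\Delta_W]$ with respect to $Q$ is polynomially bounded. It therefore
suffices to approximate $\one_\omega F[\Delta_W]$ for one leaf and one cell.

\emph{A basis.} For a function $g$ put $\tau(g)=\int t\,Q_t(g)\,dG_0(t)$.
Consider the set of all $\tau(g)$ with $|g|\le\one_\omega$ and $g$ independent of
the coordinates $x_B$. Let $\mathcal K_B$ be its closed $\zeta$-neighborhood. The
support function of $\mathcal K_B$ is $\varphi_B$. The function $g$ that is
extreme in direction $a$ is $g_{B,a}=\operatorname{sign}\,(H_a)_{-B}$, and it can
be evaluated efficiently.

The body $\mathcal K=\mathcal K_\emptyset$ lies between the balls of radii
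$\zeta$ and $2$ in $\R^k$. By evaluating $\varphi$ on a fine net we find a
symmetric polytope $\mathcal K'$ with
$\mathcal K'\subseteq\mathcal K\subseteq2\mathcal K'$. Choose vertices
$\tau_1,\dots,\tau_k$ of $\mathcal K'$ with largest absolute determinant, and let
$a_1,\dots,a_k$ be the dual basis. By Cramer's rule $\varphi(a_r)\le2$, and so
$|a_r|\le2/\zeta$. Since $t=\sum_r\langle a_r,t\rangle\tau_r$,
\begin{equation}\label{eq:expand}
\one_\omega F[\Delta_W]=\sum_{r=1}^kD_{\Delta_W\tau_r}H_{a_r}.
\end{equation}
We will find a space $\mathcal V$ of dimension $\lesssim1$ that is within
$\lesssim\delta$ of every $\Delta_W\tau_r$ in the norm $\|\cdot\|_\nu$. By
\eqref{eq:expand} and Lemma~\ref{lem:key}(a), we can then take for the $L_l$ the
measures $D_vH_{a_r}$, with $v$ in an orthonormal basis of $\mathcal V$. The
polynomial bounds follow from $\widehat\Theta\ge n^{-4}$ and $1/p\le\nu\le1$.

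\emph{Covering the variables.} Draw $B$ as in Lemma~\ref{lem:key}(b). For each
$r$, use linear programming to look for a convex combination $g$ of the functions
$2g_{B,a}$, with $a$ in a $\zeta/100$-net of the Euclidean sphere, such that the
computed value of $|\tau(g)-\tau_r|$ is at most $3\zeta$. \emph{Accept} $B$ if
this succeeds for all $r$. It succeeds when $\mathcal K\subseteq2\mathcal K_B$,
so $B$ is accepted with probability at least $3/4$.

The random variables $(\one\{j\in B\}-\gamma)/\sqrt{\gamma(1-\gamma)}$ are
orthonormal. Apply Bessel's inequality to the indicator of acceptance. It shows
that at most $16/\gamma$ variables $j$ have
$\Pr(j\in B,\ B\text{ accepted})<\gamma/2$. Draw $\lceil\Lambda/\gamma\rceil$
independent sets. It is overwhelmingly likely that the accepted ones cover all
the other variables. Choose disjoint subsets $B^\flat\subseteq B$ of the accepted
sets with the same union.

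\emph{Regression.} Fix an accepted $B$, an index $r$, and the corresponding $g$.
Then $|g|\le2\cdot\one_\omega\le2f$. As $g$ does not involve $x_B$, we have the
exact identity
\[
\E_P[g\,x_B]=\Theta_Bt_g,\qquad t_g=\int t\,P_t(g)\,dG(t).
\]
Let $\widehat u$ be the empirical mean of $gx_B$ on a fresh batch. Since
$\E[fx_W]\le\nu$, we have
$\E\|\widehat u-\Theta_Bt_g\|_\nu^2=O(\delta^2)$. There are $\lesssim1$ pairs
$(B,r)$. With probability $1-o(1)$, all of them therefore satisfy
$\|\widehat u-\Theta_Bt_g\|_\nu\lesssim\delta$.

The vector $t_g$ is unknown, but we claim that
\begin{equation}\label{eq:second}
\|R(t_g-\tau_r)\|_\nu\lesssim\delta .
\end{equation}
Each column of $R$ has norm at most $p$, so we may replace $\tau_r$ by $\tau(g)$.
Split the integrals defining $t_g-\tau(g)$ into three parts.
\begin{itemize}
\item Points that are not good contribute at most
$2\,G(e>1)^{1/2}(\E[f\|Rt\|_\nu^2])^{1/2}$. This is $\lesssim\delta$ by
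\eqref{eq:e} and Lemma~\ref{lem:pca}.
\item Good points near a good point of $c$ have $P_t(f)\ge1/2$, by
Lemma~\ref{lem:filter}(a), and $|P_t(g)-Q_t(g)|=O(e(t))$, by \eqref{eq:good}.
They contribute $O\big((\int e^2dG_0)^{1/2}(\E[f\|Rt\|_\nu^2])^{1/2}\big)
\lesssim\delta$.
\item For the remaining good points, $P_t(\omega)$ and $Q_t(\omega)$ are
negligible by Lemma~\ref{lem:local}.
\end{itemize}
This proves \eqref{eq:second}. On $B^\flat$ we have
\[
\Theta_W\tau_r=\widehat u+\Pi\Theta_W(\tau_r-t_g)
+(\Theta_Bt_g-\widehat u)+R(\tau_r-t_g).
\]
The second term is the restriction of a vector of $V$, and the last two have norm
$\lesssim\delta$. So let $\mathcal V$ be spanned by the columns of
$\widehat\Theta_W$, the coordinate axes of the uncovered variables, and, for each
accepted $B$, the restrictions to $B^\flat$ of $V$ and of its $k$ vectors
$\widehat u$. This space has the required properties.
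\end{proof}

\subsection{Fitting under nonnegativity constraints}\label{sec:fit}
The remainder in \eqref{eq:taylor} is small only in $\|\cdot\|_1$. We must
therefore determine $\beta^*$ from the means of \emph{bounded} functions.

\begin{lemma}\label{lem:fit}
With probability $1-o(1)$, the algorithm finds a feasible $X$ such that
$\|F[X]-F[\Delta]\|_1\lesssim\delta$.
\end{lemma}
\begin{proof}
Write $L_\beta=\sum_l\beta_lL_l$, and let $z(x)\in\R^m$ be the vector of densities
$dL_l/dQ$. Let $b=n^{O(1)}$, $b\ge1$, be the bound on $|\beta^*|$, and put
$\xi=(nb)^{-2}$. Starting with $w_0=1$, define
\[
\Gamma_r=\xi I+\int\frac{zz^\top}{w_r}\,dQ,\qquad
w_{r+1}=w_r+|\Gamma_r^{-1/2}z| .
\]
The matrices $\Gamma_r$ decrease. Stop at the first $r\ge1$ with
$\Gamma_{r-1}\preceq2\Gamma_r$. Until then the determinant is at least halved at
each step, so $r=O(m\log n)$. Cauchy--Schwarz gives
$Q(w_{l+1})\le Q(w_l)+\sqrt{mQ(w_l)}$, and hence $Q(w_r)\lesssim1$.

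The function $\psi=\Gamma_{r-1}^{-1/2}z/w_r$ has $|\psi|\le1$, and
$L_\beta(\psi)=\Gamma_{r-1}^{-1/2}(\Gamma_r-\xi I)\beta$. Taking the inner product
with $\Gamma_{r-1}^{1/2}\beta$ gives
$|\Gamma_r^{1/2}\beta|\le\sqrt2\,|L_\beta(\psi)|+\sqrt\xi\,|\beta|$. Therefore
\begin{equation}\label{eq:norming}
\|L_\beta\|_1\le\sqrt{Q(w_r)}\,|\Gamma_r^{1/2}\beta|\lesssim|L_\beta(\psi)|+1/n
\qquad(|\beta|\le2b).
\end{equation}
Using simulated matrices within $\xi/n$ of the $\Gamma_l$ in the definitions of
$w_{l+1}$, $\psi$, and the stopping rule changes only the constants.

Let $\bar\psi$ be the mean of $\psi$ on a fresh batch. Choose $\widehat\beta$ to
minimize $|\bar\psi-Q(\psi)-L_\beta(\psi)|$ over $|\beta|\le b$, to accuracy
$1/n$. By \eqref{eq:taylor}, Lemma~\ref{lem:space}, and Chebyshev's inequality,
the value at $\beta^*$ is $\lesssim\delta$ with probability $1-o(1)$. Applying
\eqref{eq:norming} to $\widehat\beta-\beta^*$ gives
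$\|L_{\widehat\beta}-F[\Delta]\|_1\lesssim\delta$.

Finally, minimize the convex function $\|F[X]-L_{\widehat\beta}\|_1$ over the
feasible $X$, to accuracy $1/n$. It is the $Q$-integral of the absolute value of
an affine function of $X$ with polynomially bounded coefficients. By Hoeffding's
inequality and a net, an average over $n^{O(1)}$ simulated points approximates it
uniformly. Within the matrices that sum to zero on each variable, the feasible
set contains a ball of radius $n^{-O(1)}$ around $\Delta$. This follows from
\eqref{eq:good}, $e\ge1/n$, and $\Theta\ge n^{-4}$. The ellipsoid method thus
applies, and the value at $X=\Delta$ is $\lesssim\delta$.
\end{proof}

\subsection{Proposed approach}
For each choice of the guesses, the algorithm does the following.
\begin{enumerate}
\item Build the filters and normalizations, and merge the cellwise estimates into
$\widehat\Theta$ (Lemmas~\ref{lem:filter} and~\ref{lem:match}).
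\item Regress small sets of variables on the remaining ones to obtain
$L_1,\dots,L_m$ (Lemma~\ref{lem:space}).
\item Fit the linear term, and record $\widehat\Theta+X$ together with the guessed
membership distribution (Lemma~\ref{lem:fit}).
\end{enumerate}
A Scheff\'e tournament on a last batch selects one of the recorded models.

\section{Provable Guarantees}

\subsection{Rates of convergence}

\begin{theorem}\label{thm:main}
Fix $k$, $d$, $\eta>0$, and an enumerable family $\mathcal G$, such as all
Dirichlet distributions or all distributions on the vertices. There is a
randomized algorithm with running time $n^{O(1)}$ and the following property. Let
$\Theta$ be any parameter matrix with $k$ columns on $p$ variables, each with at
most $d$ categories, and let $G\in\mathcal G$. Given $n\ge p$ independent samples
from $P_{\Theta,G}$, the algorithm returns a parameter matrix $\widetilde\Theta$
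with $k$ columns and $\widetilde G\in\mathcal G$ such that, with probability at
least $0.99$,
\[
\TV\big(P_{\widetilde\Theta,\widetilde G},P_{\Theta,G}\big)
=O\big(n^\eta\sqrt{p/n}\big).
\]
The implied constants depend only on $k,d,\eta,\mathcal G$.
\end{theorem}
\begin{proof}
Guesses are made only in Lemmas~\ref{lem:pca}--\ref{lem:match}, in the choice of
the heavy cells, and in \S\ref{sec:lin}. There are $O(1)$ of them, so there are
$n^{O(1)}$ branches. With probability $1-o(1)$, the branch analyzed above records
a model within $\lesssim\delta$ of $P$. This follows from Lemma~\ref{lem:fit} and
from \eqref{eq:taylor} applied to both $X$ and $\Delta$. Each recorded model is an
explicit mixture of $n^{O(1)}$ product distributions. The tournament therefore
runs in polynomial time and returns a model with error $\lesssim\delta$. We
output its parameter matrix and the associated member of $\mathcal G$. The power
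of $\Lambda$ in the error is absolute, so running the algorithm with a smaller
$\eta$ gives the stated bound.
\end{proof}

The profiles need not be identifiable, so in general no single estimate of them
is accurate. A short list always contains an accurate one.

\begin{theorem}\label{thm:list}
Fix $k$, $d$, and $\eta>0$. Let $\Theta$ be as in Theorem~\ref{thm:main}, and let
$G$ be an arbitrary unknown distribution on the simplex. From $n\ge p$ samples,
one can compute in time $n^{O(1)}$ a list of parameter matrices that, with
probability at least $0.99$, contains a matrix $\widehat\Theta$ with
\begin{equation}\label{eq:loss}
\Big(\int\TV(P_{\Theta t},P_{\widehat\Theta t})^2\,dG(t)\Big)^{1/2}
=O\big(n^\eta(p/n)^{1/4}\big).
\end{equation}
\end{theorem}
\begin{proof}
List the outputs of Lemma~\ref{lem:match} over all branches. The cells that are
not heavy have total mass $\lesssim\delta$. On the heavy cells, combine
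Lemma~\ref{lem:product}(c), \eqref{eq:norms}, and Lemma~\ref{lem:match}. The
integral is thus $\lesssim\delta$.
\end{proof}

\subsection{Optimality}
The lower bounds are standard applications of Fano's inequality; compare
\cite{DWYZ}.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa>0$ and $p_0$ such that the following hold
for binary variables and $n\ge p\ge p_0$, with no limit on computation.
\begin{enumerate}
\item[(a)] For every $G$ and every estimator, there is a $\Theta$ for which the
total variation error is at least $\kappa\sqrt{p/n}$ with probability at least
$1/2$.
\item[(b)] Let $k\ge2$ and let $G$ be uniform on two vertices. For every procedure
that returns at most $e^{p/16}$ matrices, there is a $\Theta$ for which, with
probability at least $1/2$, the left side of \eqref{eq:loss} is at least
$\kappa(p/n)^{1/4}$ for all the returned matrices.
\end{enumerate}
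\end{theorem}
\begin{proof}
Take at least $e^{p/8}$ sign vectors $\sigma\in\{\pm1\}^p$ with pairwise Hamming
distances at least $p/4$. For $\epsilon\le1/2$, let $\theta_\sigma$ have success
probabilities $1/2+\epsilon\sigma_j/\sqrt p$. Two of the distributions
$P_{\theta_\sigma}$ are at distance $\Omega(\epsilon)$, as a majority vote on the
differing coordinates shows. Draw $\sigma$ uniformly. If the data determine a set
of at most $L$ sign vectors, Fano's inequality says that this set contains
$\sigma$ with probability at most $(nK+\log2)/(p/8-\log L)$. Here $K$ is any upper
bound on the Kullback--Leibler divergence of one observation from the uniform
distribution.

For (a), let all profiles equal $\theta_\sigma$. Then $K\le4\epsilon^2$, and an
estimate whose error is a small multiple of $\epsilon$ identifies $\sigma$. Take
$L=1$ and let $\epsilon^2$ be a small multiple of $p/n$.

For (b), let the two profiles in use be $\theta_\sigma$ and $\theta_{-\sigma}$. The
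$\chi^2$ divergence from the uniform distribution is
$\sum_{r\ge1}\binom p{2r}(4\epsilon^2/p)^{2r}\le\cosh(4\epsilon^2)-1\le16\epsilon^4$,
and it bounds $K$. A matrix whose loss is a small multiple of $\epsilon$
identifies $\sigma$. Take $L=e^{p/16}$ and let $\epsilon^4$ be a small multiple of
$p/n$.
\end{proof}

\section{Conclusions}
With bounded numbers of components and categories, Dirichlet mixed membership
models and mixtures of product distributions can be learned in polynomial time at
the minimax total variation rate, up to a factor $n^\eta$. The anchor, rank, and
separation assumptions of earlier moment methods are not needed for this. We have
not removed the factor $n^\eta$, and the exponent of our running time grows quickly
with $k$ and $1/\eta$. Variables with many categories, and continuous variables,
are also left open.

\appendix
\section{Enumerating Dirichlet Distributions}\label{app:dir}
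Draw $t$ from the Dirichlet distribution with parameter $\alpha$, and then draw $M$
independent labels from $t$. Their frequency vector is within $\sqrt{k/M}$ of $t$
in expected $\ell_1$ distance. Its distribution is explicit and has at most
$(M+1)^k$ support points.

The labels follow a P\'olya urn. Put $\alpha_0=\sum_l\alpha_l$,
$\pi=\alpha/\alpha_0$, and $u=\alpha_0/(1+\alpha_0)$. The first label has
distribution $\pi$. After $r\ge1$ labels, the next one is drawn from $\pi$ with
probability $u/(u+r(1-u))$, and otherwise copies a uniformly chosen earlier label.
This probability is $r$-Lipschitz in $u\in[0,1]$. Changing $(\pi,u)$ by
$O(M^{-3})$ therefore changes the distribution of the $M$ labels by $O(1/M)$ in
total variation. A grid of interior points $(\pi,u)$ with mesh $M^{-3}$ thus gives
an $O(1/M)$-net of all Dirichlet distributions, together with the required finitely
supported approximations.

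\end{document}
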